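# Approximate Multiresolution Factorizations of Linear Size for Real Symmetric Mesh and Multipole Matrices in Dimension at Most Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Which matrices have an accurate Multiresolution Matrix Factorization (MMF)? We consider real symmetric matrices indexed by points of bounded density in $\mathbb{R}^d$, $d\le 3$. If only nearby points interact, the matrix can be diagonalized to relative error $\varepsilon$ in operator norm by eight layers of local rotations whose order is polynomial in $1/\varepsilon$ and independent of the matrix size $n$. No smoothness, periodicity or spectral gap is needed. For dense matrices on a grid whose far field has rank $r$, as in the fast multipole method, $O(\log n)$ levels and $nr^2\,\mathrm{poly}(1/\varepsilon)$ Givens rotations suffice. The first result is false in dimension four. We also deduce that four almost commuting real symmetric contractions are close to commuting ones, uniformly in their size. These are existence theorems, with non-explicit absolute constants.

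## 1. Introduction

Multiresolution Matrix Factorization was proposed by Kondor et al. (2014) for matrices that are structured without being of low rank. It seeks an approximation

$$A\approx U^\top HU,\qquad U=U_L\cdots U_2U_1, \tag{1}$$

where the $U_\ell$ are sparse rotations acting on a shrinking set of coordinates and $H$ is diagonal outside a small core. The rows of $U$ are the wavelets. When (1) is accurate, it replaces the eigenbasis of $A$ by a localized basis with a fast transform. Kondor et al. asked which naturally occurring matrices have such a factorization.

Finite element matrices and Laplacians of geometric graphs are the first candidates. For a mesh Laplacian, a small relative error in the Frobenius norm is easy to achieve: cut the mesh into large boxes and diagonalize each box. In the operator norm this does not work, because the deleted edges leave an error of constant size however large the boxes are. Yet the operator norm is what guarantees that (1) is accurate on every input vector and for every eigenvalue.

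We show that the answer in operator norm depends on the dimension of the mesh. For real symmetric matrices and a fixed relative accuracy:

1. In dimension $d\le3$, every short range matrix on points of bounded density has an MMF with at most eight levels of rotations of bounded order, and its wavelets have supports of bounded diameter.
2. In dimension $d\le3$, every matrix on a grid with bounded far field rank has an MMF consisting of $O(n)$ Givens rotations.
3. In dimension four, for small enough error, no bound on the diameter of the wavelets suffices for all nearest neighbor matrices.

Section 3 defines the two classes of matrices, Section 4 constructs their factorizations, and Section 5 treats dimension four and almost commuting matrices. All proofs are collected in the supplement.

### 1.1. Related work

MMF extends Treelets (Lee et al., 2008), and has parallel and incremental variants (Kondor et al., 2015; Ithapu et al., 2017). Products of Givens rotations are also used for approximate graph Fourier transforms (Le Magoarou et al., 2018; Frerix & Bruna, 2019). These methods do not guarantee small operator norm error with linearly many rotations. Fast multipole, wavelet and hierarchical compression (Greengard & Rokhlin, 1987; Beylkin et al., 1991; Amsel et al., 2025) have error bounds, but do not diagonalize the matrix.

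The closest mathematical results concern almost commuting matrices. Lin (1997) proved that two almost commuting Hermitian contractions are near a commuting pair. Its real version (Loring & Sørensen, 2016) is essentially the case $d=1$ of our Theorem 1. Over the complex numbers, the next case already fails (Davidson, 1985; see also Li & Willett, 2018). Boersema et al. (2016) found obstructions for longer tuples of real matrices. To our knowledge, the cases of three and four real symmetric matrices were open.

Localized bases of spectral subspaces are known in physics as Wannier functions. For real periodic operators with a spectral gap they exist when $d\le3$ (Panati, 2007). Hastings & Loring (2010) related them to almost commuting matrices. The threshold at $d=4$ is the one in the table of Kitaev (2009), which classifies operators with a gap, up to the addition of auxiliary coordinates. The difficulty here is to do without both the gap and the auxiliary coordinates.

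Several ingredients are borrowed. Solving a problem with auxiliary summands and then absorbing them is a standard strategy in operator algebras (e.g., Gong & Lin, 1998). Our averaging over diagonal shifts follows Wegner (1981). Cutting a subspace with projected position operators goes back to Kivelson (1982), and was iterated by Stubbs et al. (2021). The separation of the far field in Section 4.3 is an orthogonal form of strong skeletonization (Minden et al., 2017).

## 2. Notation

Matrices are real unless stated otherwise, $\|\cdot\|$ is the operator norm, and $[S,T]=ST-TS$. Projections are orthogonal, and are ordered by inclusion of their images. For symmetric $B$, we write $\mathbf 1[B\ge t]$ for the spectral projection onto eigenvalues at least $t$, and similarly for other conditions.

Each index $i\in[n]$ has a position $x(i)\in\mathbb R^d$, and positions may coincide. Distances and diameters are taken in the $\ell_\infty$ norm. We set $X_a=\operatorname{diag}(x_a(1),\dots,x_a(n))$ for $a=1,\dots,d$. The positions have *density at most $\rho$* if every axis-parallel unit cube contains at most $\rho$ indices. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

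## 3. Locality and multiresolution

**Definition 1** *A matrix $T$ has **range** at most $R$ if $T_{i,j}=0$ whenever $\|x(i)-x(j)\|_\infty>R$. Its **spread** is*
$$\operatorname{spr}(T)=\max_a\|[X_a,T]\|.$$

Range at most $R$ implies spread at most $R\|T\|$. Spread is the more convenient notion, because it is controlled under smooth functions of a matrix.

**Definition 2** *A symmetric matrix has **far field rank** at most $r$ if, for every axis-parallel cube $Q$, the submatrix with rows in $Q$ and columns outside the concentric cube of twice the side has rank at most $r$.*

This is the structure that the fast multipole method imposes on a kernel matrix. There is no condition on the near field.

Following Kondor et al. (2014), a *compound rotation of order $k$* is an orthogonal matrix that is block diagonal for some partition of $[n]$ into sets of size at most $k$. An *elementary rotation* has just one nontrivial block, and a *Jacobi MMF* uses only elementary rotations. An index is *retired* when it leaves the active set, after which no rotation touches it. In all our factorizations $H$ is fully diagonal.

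We may assume that all blocks have determinant one, since sign changes can be passed from each level to the next and finally commute with $H$. A compound rotation of order $k$ on $m$ active indices is then a product of at most $mk$ Givens rotations.

## 4. Constructing MMFs

### 4.1. Local cutoffs

A multiresolution analysis must split a space orthogonally into a lower and a higher frequency part. A spectral projection does this, but need not be local. A smooth filter is local, but is not a projection. We ask for both properties, and in return leave the behavior inside a transition band unspecified.

**Definition 3** *A projection $p$ is a **cutoff** for a symmetric matrix $B$ if*
$$\mathbf 1[B\ge1]\ \le\ p\ \le\ \mathbf 1[B>-1].$$

A cutoff need not commute with $B$. The following is our main technical result.

**Proposition 1** *If $d\le3$, every real symmetric matrix $B$ has a cutoff $p$ with $\operatorname{spr}(p)\le C\operatorname{spr}(B)$.*

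The proof has three parts. First, a small diagonal perturbation ensures that in every region there are far fewer approximate eigenvectors at $0$ than at nearby frequencies. Second, a smooth filter at $0$ can be corrected to a local projection, given a bounded number of auxiliary coordinates for each approximate eigenvector at $0$. This rests on the vanishing of a K-theory group, and is the only step that needs real entries and $d\le3$. Third, the plentiful eigenvectors at nearby frequencies serve as those auxiliary coordinates.

### 4.2. Short range matrices

Applied to $A$, cutoffs split its spectrum into narrow bands. Applied to a function of position within each band, they split space into slabs. Each slab is a problem in one dimension less.

**Theorem 1** *Let $d\le3$ and $0<\varepsilon<1$, and let $A$ be real symmetric with $\|A\|\le1$ and $\operatorname{spr}(A)\le s$. There are a diagonal $H$ and compound rotations $U_1,\dots,U_{2^d}$, all of whose blocks have diameter at most $Cs\,\varepsilon^{-18}$, such that $U=U_{2^d}\cdots U_1$ satisfies*
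$$\|A-U^\top HU\|\le\varepsilon.$$

The theorem places no restriction on the positions. A density bound turns the bound on diameters into a bound on the order.

**Corollary 1** *Let $d\le3$ and $0<\varepsilon<1$, and let $A$ be real symmetric of range at most $1$ on positions of density at most $\rho$. For some $k=O(\rho\,\varepsilon^{-18d})$, $A$ is within $\varepsilon\|A\|$ of a matrix that has*

*(a) an MMF with at most eight compound rotations of order $k$, and*

*(b) a Jacobi MMF of order at most $k$ that retires one index per rotation.*

*The wavelets have supports of diameter $O(\varepsilon^{-18})$.*

By Weyl's inequality, the sorted diagonal of $H$ approximates every eigenvalue of $A$ to within $\varepsilon\|A\|$.

### 4.3. Matrices with a low rank far field

For a dense matrix we work through a sequence of scales. At each scale, a rotation inside every box confines the far field to $r$ coordinates, and Theorem 1 is applied to the others. Most of the resulting basis vectors can then be decoupled and retired.

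**Theorem 2** *Let $1\le d\le3$, $N\ge2$, $r\ge1$ and $0<\varepsilon<1$. Suppose the positions lie in $[0,N)^d$ and have density at most $r$. Every real symmetric $A$ of far field rank at most $r$ has an MMF with $H$ diagonal and*
$$\|A-U^\top HU\|\le\varepsilon\|A\|.$$
*It has $O(\log N)$ levels, and $U_\ell$ is a compound rotation of order at most $Cr(\ell/\varepsilon)^{c}$. In total, $U$ is a product of at most $Cr^2\varepsilon^{-c}N^d$ Givens rotations.*

On a full grid $n=N^d$, so the size is linear in $n$ for fixed $r$ and $\varepsilon$. This order of growth is optimal. If $A$ is the adjacency matrix of a perfect matching of neighboring points and $\varepsilon<1$, every coordinate must be touched by some rotation.

## 5. The role of the dimension

Theorem 1 does not extend to $d=4$, even with an arbitrary function of $\varepsilon$ as the bound on diameters.

**Theorem 3** *For every $R$ there is a real symmetric matrix $A$ on a finite subset of $\mathbb Z^4$, with eight indices per site, range $1$ and $\|A\|\le1$, such that*
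$$\|A-U^\top HU\|>1/28$$
*whenever $H$ is diagonal and $U$ is orthogonal with rows supported on sets of diameter at most $R$.*

The theorem concerns geometrically localized wavelets. It does not exclude short factorizations whose rotations couple distant points.

Since Theorem 1 allows arbitrary positions, we can take them to be the joint eigenvalues of up to three commuting matrices. This yields a guarantee for joint approximate diagonalization.

**Corollary 2** *Let $A_1,\dots,A_4$ be real symmetric matrices of any common size, with $\|A_a\|\le1$ and $\|[A_a,A_b]\|\le\delta$ for all $a,b$. Then there are commuting real symmetric $A_1',\dots,A_4'$ with $\|A_a-A_a'\|\le C\delta^{c}$. For five matrices, no size-independent bound that tends to zero with $\delta$ holds.*

## 6. Conclusions

In dimension at most three, real symmetric matrices on a grid with short range or bounded far field rank have MMFs of linear size at any fixed accuracy in operator norm. In dimension four, a topological invariant can rule out uniformly localized wavelets.

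Proposition 1 is proved by contradiction, so its constant is not explicit, and we do not give an algorithm for finding the rotations. The exponents of $\varepsilon$ have not been optimized. It remains to find an efficient construction, and to decide whether $O(n)$ rotations suffice in higher dimensions when they may couple distant points.

## 7. Supplement

We begin with three lemmas. The first collects standard estimates.

**Lemma 1** *Let $d\le3$ and $R>0$.*

*(a) $\operatorname{spr}(ST)\le\operatorname{spr}(S)\|T\|+\|S\|\operatorname{spr}(T)$. If $T$ has range at most $R$, then $\operatorname{spr}(T)\le R\|T\|$.*

*(b) Every symmetric $T$ has a symmetric truncation $T^{(R)}$ of range at most $R$, of no larger norm or spread, with $\|T-T^{(R)}\|\le C\operatorname{spr}(T)/R$.*

*(c) If $B$ is symmetric and $g$ is smooth with $g'$ compactly supported, then $\operatorname{spr}(g(B))\le C_g\operatorname{spr}(B)$.*

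*(d) $\|[T,\cos(X_1/R)]\|\le\operatorname{spr}(T)/R$. For $\chi\in C_c^\infty(\mathbb R^d)$ and $z\in\mathbb R^d$, $\|[T,\chi(X/R-z)]\|\le C_\chi\operatorname{spr}(T)/R$.*

*(e) For symmetric $B,G$ and $\delta>0$, $\|\mathbf 1[G\le t]\,\mathbf 1[B\ge t+\delta]\|\le\|G-B\|/\delta$.*

**Proof of Lemma 1.** Part (a) is the Leibniz rule, together with Bernstein's inequality for $t\mapsto e^{itX_a}Te^{-itX_a}$, whose frequencies lie in $[-R,R]$. Parts (c) and (d) follow from $\|[e^{iB},T]\|\le\|[B,T]\|$ by Fourier inversion of $g'$ and $\chi$.

For (b), average $e^{i\omega\cdot X/R}\,T\,e^{-i\omega\cdot X/R}$ against an even Schwartz probability density whose Fourier transform is supported in $[-1,1]^d$. Part (e) is the Davis–Kahan inequality. ■

**Lemma 2** *There is an absolute $\eta_0>0$ with the following property. If $B$ and $p_0$ are symmetric and*
$$\|p_0^2-p_0\|,\qquad\|(I-p_0)\mathbf 1[B\ge\tfrac12]\|,\qquad\|p_0\mathbf 1[B\le-\tfrac12]\| \tag{2}$$
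*are all at most $\eta_0$, then $B$ has a cutoff of spread at most $C(\operatorname{spr}(p_0)+\operatorname{spr}(B))$.*

**Proof of Lemma 2.** Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Let $a(t)=1-\theta(t)^2$ for $t>0$ and $a(t)=0$ otherwise. Set
$$p_1=a(B)+\theta(B)p_0\theta(B).$$

Decompose the space according to $B\le-\frac12$, $|B|<\frac12$ and $B\ge\frac12$. By (2), $p_0$ is within $O(\eta_0)$ of a matrix of the form $0\oplus P\oplus I$, and the map $p_0\mapsto p_1$ fixes such matrices. Hence $\|p_1-p_0\|=O(\eta_0)$. For small $\eta_0$, $p_1$ therefore has no eigenvalue in $[\frac14,\frac34]$.

Let $g$ be smooth, equal to $0$ below $\frac14$ and to $1$ above $\frac34$. Then $g(p_1)$ is a projection. It is a cutoff, because $p_1$ acts as the identity where $B\ge1$ and as zero where $B\le-1$. Lemma 1(a,c) bounds its spread. ■

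The third lemma uses the following facts about the groups $KO_j$ of real C\*-algebras. For K1 and K2 see Schröder (1993), and for K3 see Boersema & Loring (2016).

**K1.** The groups commute with inductive limits and are unchanged on passing to a corner $f\mathcal Bf$, where $f$ is a full projection. A closed ideal $\mathcal D\subset\mathcal E$ gives an exact sequence
$$KO_0(\mathcal E)\to KO_0(\mathcal E/\mathcal D)\to KO_{-1}(\mathcal D).$$

**K2** (Pimsner–Voiculescu). An automorphism $\alpha$ of $\mathcal B$ gives exact sequences
$$KO_j(\mathcal B)\to KO_j(\mathcal B\rtimes_\alpha\mathbb Z)\to KO_{j-1}(\mathcal B)\xrightarrow{\,1-\alpha_*\,}KO_{j-1}(\mathcal B).$$

**K3.** For unital $\mathcal B$, the groups $KO_{-1}$, $KO_{-2}$ and $KO_{-3}$ consist of stable homotopy classes of, respectively, symmetric unitary matrices over $\mathcal B\otimes\mathbb C$, skew-adjoint unitary matrices over $\mathcal B\otimes\mathbb H$, and unitary matrices over $\mathcal B\otimes\mathbb H$. Also $KO_{-4}(\mathcal B)=KO_0(\mathcal B\otimes\mathbb H)$. Here $\mathbb H$ denotes the quaternions.

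Consider bounded sequences $(T_\nu)_{\nu\in\mathbb N}$ of operators on the real Hilbert space $\bigoplus_{z\in\mathbb Z^3}\ell^2$. Call a sequence *banded* if, for some $R$ independent of $\nu$, its $(z,z')$ blocks vanish whenever $\|z-z'\|_\infty>R$. Let $\mathcal A$ be the closure of the banded sequences in the norm $\sup_\nu\|T_\nu\|$.

Given finitely supported functions $w_\nu:\mathbb Z^3\to\mathbb Z_{\ge0}$, let $\mathcal C$ be the closure of the block diagonal sequences $(T_{\nu,z})$ that satisfy, for some $R$,
$$\operatorname{rank}T_{\nu,z}\le R\sum_{\|z'-z\|_\infty\le R}w_\nu(z')\qquad\text{for all }\nu,z. \tag{3}$$
This is a translation invariant ideal in the algebra of block diagonal sequences. Hence the closed span $\mathcal J$ of products of elements of $\mathcal C$ with translations is an ideal of $\mathcal A$.

**Lemma 3** $KO_{-1}(\mathcal J)=0$.

**Proof of Lemma 3.** The projections $e$ satisfying (3) form a directed set, and $\mathcal C$ is the inductive limit of the corners $e\,\mathcal Ce$. Each corner is a bounded product $\prod_{\nu,z}M_{r(\nu,z)}(\mathbb R)$, where $r(\nu,\cdot)$ is finitely supported for each $\nu$.

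Over a single real matrix algebra, each of the three sets in K3 is a single orbit of a complex or quaternionic unitary group. A symmetric unitary is $gg^\top$, a skew-adjoint quaternionic unitary is $g(iI)g^*$, and the third set is the group itself. Every such $g$ equals $e^K$ with $K$ skew-adjoint and $\|K\|\le\pi$.

The resulting paths to the base point are uniformly Lipschitz, so they combine into a continuous path in the product. By K1,
$$KO_{-1}(\mathcal C)=KO_{-2}(\mathcal C)=KO_{-3}(\mathcal C)=0.$$

Two quaternionic projections over such a product are equivalent if their ranks agree in every factor. Thus an element of $KO_{-4}(\mathcal C)$ is determined by an integer function of $(\nu,z)$, which is finitely supported for each $\nu$. If it is invariant under a nonzero translation, it vanishes.

The natural map $\mathcal C\rtimes\mathbb Z^3\to\mathcal J$ is onto. It is also injective, because it is faithful on $\mathcal C$ and, after complexification, conjugation by $\operatorname{diag}(e^{i\omega\cdot z})$ implements the dual action.

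We now apply K2 three times. Since $1-\alpha_*$ is injective on $KO_{-4}(\mathcal C)$, the groups $KO_{-1},KO_{-2},KO_{-3}$ vanish for $\mathcal C\rtimes\mathbb Z$. Hence $KO_{-1}$ and $KO_{-2}$ vanish for $\mathcal C\rtimes\mathbb Z^2$. Hence $KO_{-1}$ vanishes for $\mathcal C\rtimes\mathbb Z^3$. ■

**Proof of Proposition 1.** Padding the positions with zeros, we take $d=3$. If $\operatorname{spr}(B)=0$, then $\mathbf 1[B\ge0]$ is a cutoff of spread zero. Otherwise we may rescale the positions so that $\operatorname{spr}(B)=1$.

Suppose the proposition is false. Then for each $\nu$ there is a matrix $B=B_\nu$ of spread $1$ with no cutoff of spread at most $\nu^{10}$. We will construct cutoffs of spread $O(\nu^9)$ for all large $\nu$.

We suppress the subscript $\nu$, and discard finitely many $\nu$ when needed. We write $S\approx T$ if $\|S-T\|\to0$ as $\nu\to\infty$. Set
$$M=\nu^2,\qquad\Delta=\nu^{-5},\qquad\gamma=\nu^{-8},\qquad\Lambda=\nu^9.$$
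The *cells* are the cubes $\Lambda(z+[0,1)^3)$, $z\in\mathbb Z^3$. Let $I_z$ be the set of indices located in $\Lambda(z+[-1,1)^3)$, which is a union of eight cells.

*Step 1: making frequency zero rare.* Let $G=B^{(\nu)}+V$, where $V$ is diagonal and on each cell equals $\Delta$ times an integer in $[M]$. Then $G\approx B$, $\operatorname{spr}(G)\le1$, and $G$ has range at most $\Lambda$.

Let $S_z(j)$ be a subspace of $\mathbb R^{I_z}$ of largest dimension on which
$$\|(G-j\Delta)u\|\le\gamma\|u\|,$$
and put $w(z)=\dim S_z(0)$. We claim that $V$ can be chosen so that
$$\sum_{|j|<M}\dim S_z(j)\ \ge\ \nu\,w(z)\qquad\text{for all }z. \tag{4}$$

Choose the integers independently and uniformly. Condition (4) at $z$ depends only on the vector $v\in[M]^8$ of integers on the cells of $I_z$. Partition $[M]^8$ into at most $8M^7$ lines parallel to $(1,\dots,1)$, and let $t$ be the sum of $w(z)$ over the points of one line.

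Moving along the line shifts the restriction of $G$ to $\mathbb R^{I_z}$ by multiples of $\Delta$. So at each point of the line, the left side of (4) is at least $t$. Thus (4) can fail only where $w(z)>t/\nu$, which happens at fewer than $\nu$ points of the line.

The failure probability at $z$ is therefore at most $8\nu/M=8/\nu$. Each event shares variables with at most $26$ others, and only finitely many events are nontrivial. The Lovász local lemma proves the claim as soon as $4\cdot26\cdot8/\nu\le1$.

*Step 2: a smooth filter.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
$$h=\varphi(\Lambda G),\qquad b=h-h^2,\qquad E=\mathbf 1[\,|G|\le1/\Lambda\,].$$
Then $\operatorname{spr}(h)=O(\Lambda)$ and $b=EbE$.

Let $\pi_z$ project onto the right singular vectors of $G:\mathbb R^{I_z}\to\mathbb R^n$ with singular value at most $\gamma$. Its rank is $w(z)$, and $\|(I-\pi_z)u\|\le\|Gu\|/\gamma$ for $u\in\mathbb R^{I_z}$.

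Fix $\chi\in C_c^\infty((-1,1)^3)$ with $\sum_z\chi(\cdot-z)^2=1$, and let $\chi_z=\chi(X/\Lambda-z)$. Define an external direct sum $F$ and a contraction $y:\mathbb R^n\to F$ by
$$F=\bigoplus_z\operatorname{im}\pi_z,\qquad yu=(\pi_z\chi_zu)_z.$$

By Lemma 1(d), $\|[G,\chi_z]\|=O(1/\Lambda)$. Each index is involved in a bounded number of these commutators. So for a unit vector $u\in\operatorname{im}E$,
$$1-\|yu\|^2\le\gamma^{-2}\sum_z\|G\chi_zu\|^2\le2\gamma^{-2}\Big(\|Gu\|^2+\sum_z\|[G,\chi_z]u\|^2\Big)=O(\nu^{-2}).$$
As $0\le I-y^\top y\le I$, this gives
$$y^\top yE\approx E. \tag{5}$$

*Step 3: spare directions.* We claim that for each fixed $m$ and all large $\nu$ there are an isometry $Z:F^m\to\mathbb R^n$ and a projection $\sigma$ on $F^m$ such that
$$GZ\approx0,\qquad EZ\approx0,\qquad hZ\approx Z\sigma. \tag{6}$$
Moreover, $Z$ maps the summand of $F^m$ at $z$ into $\mathbb R^{I_z}$, and $\sigma$ is $0$ or $I$ on that summand.

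Since $G$ is symmetric, unit vectors $u\in S_z(j)$ and $u'\in S_z(j')$ with $j\ne j'$ satisfy $|\langle u,u'\rangle|\le2\gamma/\Delta$. As $M\gamma/\Delta\to0$, the sum of the $S_z(j)$ over $|j|<M$ is direct, and its component maps have norm at most $2$.

Let $S_z$ be the sum over $0<j<M$ or over $-M<j<0$, whichever has larger dimension. Set $\sigma=I$ at $z$ in the first case and $\sigma=0$ in the second. By (4), $\dim S_z\ge(\nu-1)w(z)/2$.

Process the sites with $w(z)>0$ in increasing order of $w(z)$. At $z$, choose a subspace of $S_z$ of dimension $m\,w(z)$ orthogonal to all earlier choices. At most $26$ earlier choices have supports meeting $I_z$, and each has dimension at most $m\,w(z)$. The choice is therefore possible once $(\nu-1)/2\ge27m$. These subspaces define $Z$.

Write $Z=\sum_{0<|j|<M}Z_j$, where $Z_j$ takes the component in $S_z(j)$ at each site. Bounded overlap of supports gives $\|Z_j\|=O(1)$ and $\|(G-j\Delta)Z_j\|=O(\gamma)$. Hence $\|GZ\|=O(M^2\Delta)\to0$.

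For $j>0$ we also get $\|\mathbf 1[G\le1/\Lambda]Z_j\|=O(\gamma/\Delta)$, and symmetrically for $j<0$. Since $Z\sigma=\sum_{j>0}Z_j$, both $\|EZ\|$ and $\|hZ-Z\sigma\|$ are $O(M\gamma/\Delta)\to0$. This proves (6).

*Step 4: a projection on a larger space.* For each $\nu$, embed $\mathbb R^n\oplus F$ isometrically in $\bigoplus_z\ell^2$, placing the cell $z$ and the summand of $F$ at $z$ in the fiber over $z$. Extend all matrices by zero, and let $f$ be the projection onto $F$.

The sequences $y$ and $f$ are banded, and $h\in\mathcal A$ by Lemma 1(b). Define $\mathcal J$ from the functions $w=w_\nu$. Then $f\in\mathcal J$. Every sequence satisfying (3) factors through finitely many translated copies of $f$, so $f$ is full in $\mathcal J$.

We check that $b\in\mathcal J$. First, $y^\top yb=y^\top fyb\in\mathcal J$. By (5), the remainder $b-y^\top yb$ tends to zero as $\nu\to\infty$, so it is the limit of its truncations to finitely many $\nu$. These truncations lie in $\mathcal J$. Indeed, if $w_\nu\ne0$, every block of a finite matrix satisfies (3) for large $R$. If $w_\nu=0$, then $y=0$, and (5) forces $E=0$ and $b=0$ for large $\nu$.

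Let $\mathcal D$ be the closure of $(b+f)\mathcal A(b+f)$. It is a hereditary subalgebra of $\mathcal J$ containing $b$ and $f$. Thus $f$ is full in $\mathcal D$, and $f\mathcal Df=f\mathcal Jf$. By K1 and Lemma 3, $KO_{-1}(\mathcal D)=0$.

Since $h$ commutes with $b+f$ and $h-h^2\in\mathcal D$, the space $\mathcal E=\mathcal D+\mathbb Rh+\mathbb R1$ is a C\*-algebra with ideal $\mathcal D$. The image of $h$ in $\mathcal E/\mathcal D$ is a projection. By K1, its class lifts to $KO_0(\mathcal E)$.

Consequently, for some $k$, the image of
$$h'=h\oplus1_k\oplus0_k$$
is conjugate to the image of a projection over $\mathcal E$, by an orthogonal element in the identity component. Such elements lift to orthogonal elements. We obtain a symmetric $\xi\in M_{2k+1}(\mathcal D)$ for which $h'+\xi$ is a projection, that is,
$$h'\xi+\xi h'+\xi^2-\xi=b\oplus0. \tag{7}$$
The integer $k$ is the same for all $\nu$.

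Let $\hat E$ be the direct sum of $2k+1$ copies of $E+f$. It commutes with $h'$, and $\xi=\hat E\xi\hat E$ by the definition of $\mathcal D$.

*Step 5: returning to $\mathbb R^n$.* Put $m=4k+1$, and take $Z$ and $\sigma$ from Step 3. Write $(\mathbb R^n\oplus F)^{2k+1}=\mathbb R^n\oplus\mathcal R$, splitting off the first copy of $\mathbb R^n$.

Let $Y:\mathcal R\to F^m$ apply $y$ to each copy of $\mathbb R^n$ and the identity to each copy of $F$. On each of these summands $h'$ is $0$ or $I$. Hence $Yh'=eY$, where $e$ is a projection that is $0$ or $I$ on each copy of $F$. Define
$$W(u,u')=u+ZYu',\qquad h''=h+Z(e-\sigma)Z^\top,\qquad p_0=h''+W\xi W^\top.$$

By (5) and (6),
$$\hat EW^\top W\hat E\approx\hat E,\qquad h''W\hat E\approx Wh'\hat E.$$
Also, $hZ\approx Z\sigma$ and $Z^\top Z=I$ give $(h'')^2\approx h^2+Z(e^2-\sigma^2)Z^\top$, so $(h'')^2-h''\approx-b$. Using (7),
$$p_0^2-p_0\approx-b+W(h'\xi+\xi h'+\xi^2-\xi)W^\top=0.$$

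Next, $GE\approx0$ and $GZ\approx0$ give $G(p_0-h)\approx0$. Hence $B(p_0-h)\approx0$, and so $(p_0-h)\mathbf 1[\,|B|\ge\frac12]\approx0$. By Lemma 1(e) and $G\approx B$,
$$(I-h)\mathbf 1[B\ge\tfrac12]\approx0,\qquad h\,\mathbf 1[B\le-\tfrac12]\approx0.$$
Thus all three quantities in (2) tend to zero.

Finally, replace $\xi$ by a sufficiently close symmetric banded sequence. Since $\|W\|\le2$, the quantities in (2) remain below $\eta_0$ for large $\nu$. Now $p_0-h$ has bounded norm and range $O(\Lambda)$, so $\operatorname{spr}(p_0)=O(\Lambda)$, with a constant independent of $\nu$. Lemma 2 gives a cutoff for $B$ of spread $O(\nu^9)$, a contradiction. ■

**Proof of Theorem 1.** If $s=0$, then $A$ couples only indices at the same position, and one level suffices. Otherwise rescale so that $s=1$. We prove the bound $O(\varepsilon^{-c_d})$ on diameters by induction on $d$, where
$$c_0=0,\qquad c_d=\max(3,\,2+c_{d-1})+c_{d-1}.$$
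Thus $c_1=3$, $c_2=8$ and $c_3=18$. For $d=0$ all positions coincide, and we diagonalize exactly.

For the inductive step it suffices to achieve error $O(\varepsilon)$ for small $\varepsilon$. By Lemma 1(b), we may assume that $A$ has range at most $1/\varepsilon$.

*Splitting the spectrum.* For $j\in\mathbb Z$, apply Proposition 1 to $2(A-j\varepsilon I)/\varepsilon$. This gives projections $p_j$ of spread $O(1/\varepsilon)$ with
$$\mathbf 1[A\ge(j+\tfrac12)\varepsilon]\le p_j\le\mathbf 1[A>(j-\tfrac12)\varepsilon]. \tag{8}$$
They decrease with $j$. For $J=\lceil1/\varepsilon\rceil+1$ we have $p_{-J}=I$ and $p_J=0$. So the $P_j=p_j-p_{j+1}$, $-J\le j<J$, are mutually orthogonal projections summing to $I$, and $\sum_j\operatorname{spr}(P_j)=O(\varepsilon^{-2})$.

Let
$$A'=\sum_jj\varepsilon P_j=-J\varepsilon I+\varepsilon\sum_{j>-J}p_j.$$
Summing (8) places $A'$ between $A-2\varepsilon I$ and $A+2\varepsilon I$. Hence $\|A-A'\|\le2\varepsilon$.

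*Splitting space.* Put $\tau=\varepsilon^{-3}$, $f=\cos(X_1/\tau)$ and $K=\sum_jP_jfP_j$. By Lemma 1(d),
$$\|K-f\|\le\sum_j\|[f,P_j]\|=O(\varepsilon).$$

Let $q_j$ be the cutoff given by Proposition 1 for $2\big(P_jfP_j-(I-P_j)\big)$. Then $q_j\le P_j$ and $\operatorname{spr}(q_j)=O(1/\varepsilon)$. So $q=\sum_jq_j$ is a projection of spread $O(\varepsilon^{-2})$ that commutes with $A'$, and
$$\mathbf 1[K\ge\tfrac12]\le q\le\mathbf 1[K>-\tfrac12].$$

The conditions $\cos(x_1/\tau)\ge\frac34$, $\cos(x_1/\tau)\le-\frac34$ and $|\cos(x_1/\tau)|<\frac34$ divide $\mathbb R^d$ into *positive*, *negative* and *transition* slabs. Each slab has width strictly between $\tau$ and $2\tau$.

By Lemma 1(e), up to a total error $O(\varepsilon)$, $q$ acts as $I$ on the positive slabs and as $0$ on the negative slabs. Also, $q$ is within $O(\varepsilon)$ of its truncation $q^{(\tau)}$, which does not couple distinct transition slabs. Hence $q$ is within $O(\varepsilon)$ of a direct sum of $I$, $0$, and one symmetric block per transition slab. These blocks have norm at most $1$ and spread $O(\varepsilon^{-2})$.

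*The first $2^{d-1}$ levels.* Apply the inductive hypothesis to each transition block, ignoring the coordinate $x_1$. Running the factorizations in parallel gives a product $V$ of $2^{d-1}$ compound rotations, each preserving every slab. Their blocks have diameter $O(\varepsilon^{-\max(3,\,2+c_{d-1})})$.

The projection $VqV^\top$ is within $O(\varepsilon)$ of a diagonal matrix, whose entries must be within $O(\varepsilon)$ of $\{0,1\}$. Rounding them gives a diagonal projection $e$ with $\|VqV^\top-e\|=O(\varepsilon)$. It equals $1$ on the positive slabs and $0$ on the negative slabs.

*The last $2^{d-1}$ levels.* Let $B=VAV^\top$. Since $[A',q]=0$, we have $\|[B,e]\|=O(\varepsilon)$. So $B$ is within $O(\varepsilon)$ of
$$eBe+(I-e)B(I-e). \tag{9}$$

The matrix $B$ couples only equal or adjacent slabs. The support of $e$ misses the negative slabs, and the support of $I-e$ misses the positive slabs. Therefore (9) is a direct sum of principal submatrices of $B$, each contained in three consecutive slabs.

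Each summand has norm at most $1$. Its range, and hence its spread, is $O(\varepsilon^{-\max(3,\,2+c_{d-1})})$. Apply the inductive hypothesis to all summands in parallel, again ignoring $x_1$. This gives $2^{d-1}$ further levels with blocks of diameter $O(\varepsilon^{-c_d})$, and total error $O(\varepsilon)$. ■

**Proof of Corollary 1.** Part (a) and the bound on the supports follow from Theorem 1 and Lemma 1(a).

For (b), say that one block precedes another if it lies in an earlier level and shares an index with it, and take the transitive closure. Process the indices in any order. For index $i$, take the block containing $i$ in the last level together with all its predecessors. Apply those not yet applied, in order of level, and then retire $i$.

These blocks lie within distance $O(\varepsilon^{-18})$ of $x(i)$. Their product is therefore one elementary rotation of order $O(\rho\,\varepsilon^{-18d})$. None of them touches a retired index, since every block containing such an index has already been applied. Only disjoint blocks have been reordered, so the overall product is still $U$. ■

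**Proof of Theorem 2.** Assume $\|A\|=1$. We work in stages $t=1,2,\dots$, each with at most ten levels. Stage $t$ uses the tolerance $\varepsilon_t=\varepsilon/(8t^2)$ and a grid of boxes of side $s_t$, with $s_1=1$. We maintain the invariant that the product $U$ of all earlier levels has range at most $s_t$. Stage $t$ acts on the active principal submatrix of $UAU^\top$, which has norm at most $1$.

*Isolating the far field.* The rows of $U$ indexed in a box $Q$ are supported in the concentric cube $3Q$. The rows indexed in boxes at grid distance at least $6$ from $Q$ are supported outside $6Q$. By Definition 2, the interaction of $Q$ with all those boxes has rank at most $r$.

One compound rotation, acting on the active indices within each box, confines this interaction to at most $r$ *skeleton* indices per box. Let $T$ be the set of other active indices. Within the active submatrix, their rows have range at most $6s_t$.

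*Diagonalizing the rest.* Apply Theorem 1 to the $T\times T$ block with tolerance $\varepsilon_t$. The product of its levels has range at most $R_ts_t$, for an integer $R_t=\lceil C\varepsilon_t^{-18}\rceil$. Round the resulting diagonal to multiples of $\varepsilon_t$. The $T\times T$ block is now within $2\varepsilon_t$ of a diagonal matrix $D$ with $O(1/\varepsilon_t)$ distinct entries.

*Retiring wavelets.* Group the indices of $T$ by box and by value of $D$. Each group interacts with only $O(rR_t^3)$ skeleton indices. A rotation within each group therefore makes all but $O(rR_t^3)$ of its rows vanish on the skeleton, and it leaves $D$ unchanged. Retire the rows that vanish on the skeleton, and give them their entries of $D$ in $H$.

Inside the current active submatrix, the retired rows and columns differ from those of $H$ by a matrix of norm at most $4\varepsilon_t$. Later stages only conjugate this error. Setting $s_{t+1}=(R_t+3)s_t$ maintains the invariant.

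When $s_t\ge N$ a single box remains, and we diagonalize its active submatrix exactly. The total error is at most $\sum_t4\varepsilon_t<\varepsilon$. As $s_t\ge2^{t-1}$, there are $O(\log N)$ stages.

After stage $t$, each old box has $O(rR_t^3/\varepsilon_t)$ active indices, so each new box has $O(rR_t^6/\varepsilon_t)$. Hence at stage $t$, both the number of active indices per box and the order of the rotations are at most $k_t=Cr(t/\varepsilon)^{c}$. The number of Givens rotations is at most
$$\sum_t10\,k_t^2\,\lceil N/s_t\rceil^d=O(r^2\varepsilon^{-2c}N^d).\qquad■$$

**Proof of Theorem 3.** For convenience we translate the lattice to $(\mathbb Z+\frac12)^4$. Let $\gamma_1,\dots,\gamma_5$ be anticommuting complex Hermitian $4\times4$ matrices with square $I$. Let $T$ be the Wilson–Dirac operator, the nearest neighbor convolution with symbol
$$\hat T(\omega)=\sum_{a=1}^4\gamma_a\sin\omega_a+\gamma_5\Big(\sum_{a=1}^4\cos\omega_a-3\Big).$$

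With $u_a=1-\cos\omega_a\in[0,2]$, we have $\hat T^2=1+2\sum_{a<b}u_au_b$. So the spectrum of $|T|$ lies in $[1,7]$. The normalized vector of coefficients defines a map from the 4-torus to $S^4$. It has degree $\pm1$, because $(0,0,0,0,1)$ has the single regular preimage $\omega=0$. The negative spectral bundle therefore has second Chern number $\pm1$.

Let $T_\kappa$ be the restriction of $T$ to the Euclidean ball of radius $3/\kappa$. For a Hermitian matrix $Y$ on that ball, set
$$\mathcal L(Y)=\kappa\sum_{a=1}^4X_a\otimes\gamma_a+Y\otimes\gamma_5.$$

We use the spectral localizer theorem of Loring & Schulz-Baldes (2020). For a bounded finite range operator with gap $g$ around zero, sufficiently small $\kappa$, and any radius exceeding $2g/\kappa$, it states that $\mathcal L^2\ge g^2/4$ and that half the signature of $\mathcal L$ is the index pairing of the operator. Up to sign, that pairing is the second Chern number (Prodan et al., 2013). Thus $\mathcal L(T_\kappa)$ has signature $\pm2$ and no eigenvalue in $(-\frac12,\frac12)$.

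The product $\gamma_1\cdots\gamma_5=\pm I$ is real. Hence the complex conjugates $\bar\gamma_a$ are simultaneously unitarily equivalent to the $\gamma_a$, and $\mathcal L(\bar T_\kappa)$ has the same spectrum as $\mathcal L(T_\kappa)$. Put
$$A=\frac17\begin{pmatrix}\operatorname{Re}T_\kappa&-\operatorname{Im}T_\kappa\\ \operatorname{Im}T_\kappa&\operatorname{Re}T_\kappa\end{pmatrix}.$$
This matrix is real symmetric, with range $1$, norm at most $1$, and eight indices per site. A unitary acting within each site conjugates $7A$ to $T_\kappa\oplus\bar T_\kappa$. So $\mathcal L(7A)$ has signature $\pm4$ and no eigenvalue in $(-\frac12,\frac12)$.

If $X_1',\dots,X_4',A'$ are commuting symmetric matrices, then $\kappa\sum_aX_a'\otimes\gamma_a+7A'\otimes\gamma_5$ is a direct sum of real combinations of the $\gamma_a$. Each of these has signature zero. Therefore
$$\kappa\sum_{a=1}^4\|X_a-X_a'\|+7\|A-A'\|\ \ge\ \tfrac12. \tag{10}$$

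Given $U$ and $H$ as in the theorem, choose a point in the support of each row of $U$. Let $Z_a$ be the diagonal matrix of the $a$th coordinates of these points. Bernstein's inequality for $t\mapsto e^{itZ_a}Ue^{-itX_a}$ gives $\|Z_aU-UX_a\|\le R$.

Apply (10) with $X_a'=U^\top Z_aU$ and $A'=U^\top HU$. For $\kappa<1/(16R)$ it yields $\|A-A'\|>1/28$. ■

**Proof of Corollary 2.** We may assume $0<\delta<1$. Suppose first that $A_1,\dots,A_d$ commute exactly, where $d\le3$. Diagonalize them simultaneously and regard them as $X_1,\dots,X_d$. Then $\operatorname{spr}(A_{d+1})\le\delta$.

Apply Theorem 1 to $A_{d+1}$ with $\varepsilon=\delta^{1/19}$. The resulting $U$ has range $O(\delta\varepsilon^{-18})=O(\varepsilon)$. By Lemma 1(a), $\|X_a-U^\top X_aU\|=O(\varepsilon)$. Thus
$$U^\top X_1U,\ \dots,\ U^\top X_dU,\ U^\top HU$$
commute, and are within $O(\delta^{1/19})$ of $A_1,\dots,A_{d+1}$. Clipping $H$ to $[-1,1]$ keeps them contractions. Their commutators with the remaining matrices are $O(\delta^{1/19})$. Performing this step for $d=1,2,3$ in turn proves the first claim.

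For five matrices, take $\kappa X_1/3,\dots,\kappa X_4/3$ and $A$ from the proof of Theorem 3. They are real symmetric contractions with commutators $O(\kappa)$. By (10), every commuting symmetric tuple differs from them by at least $1/38$ in some component. ■
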